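\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\codim}{\operatorname{codim}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\krad}{k_{\mathrm{rad}}}
\newcommand{\knorm}{k_{\mathrm{norm}}}
\newcommand{\numin}{\nu_{\min}}
\newcommand{\numax}{\nu_{\max}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
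\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The least far block: sharp bounds on the number of dimensions to be removed from an
operator to make its compression small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many dimensions must be removed from a bounded operator $A$ on a separable complex
Hilbert space so that its compression to the rest, the far block of the reverse Ritz inclusion, has
numerical radius or norm at most $R$. Suppose that the rank of the spectral projection of
$\Re(e^{i\theta}A)$ above $R$ has a finite maximum $b$ over $\theta$, and let $a$ be its minimum.
We show that for the numerical radius the answer lies between $b$ and $b+\lceil a/2\rceil$, and that
the upper bound is attained. This gives an exact Courant--Fischer formula when the origin is not
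interior to the numerical range. For a general operator it gives a stable form of the theorem of Li
and Sze on isotropic subspaces, at the price of a factor $3/2$ in the dimension, which cannot be
lowered. For the norm we show that the least value left after removing $d$ dimensions is exactly the
singular value $s_{2d+1}$ whenever $2s_{2d+1}^2\ge\norm{A^*A+AA^*}$. The two results come from one
fixed-point lemma, and each belongs to a sequence of sharp bounds.
\end{abstract}

%=======================================================================
\section{Introduction}\label{sec:intro}
%=======================================================================

The reverse Ritz inclusion of Nisoli~\cite{Nisoli2026} locates the spectrum of an operator outside a
disc from its compression to a finite frame. Its first requirement is that the far block, the
compression to the orthogonal complement of the frame, be smaller than the radius of the disc. Each
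vector of the frame is paid for at every point where the certificate is evaluated, so one wants the
smallest frame that meets this requirement. For a self-adjoint operator its dimension is given by
interlacing. We ask what replaces interlacing when the operator is not self-adjoint, or not normal.

Three answers are known. The first is in terms of singular values. The least norm of a far block of
codimension $d$ lies between $s_{2d+1}$ and $s_{d+1}$~\cite[Prop.~5.2]{Nisoli2026}, and the norms
measured in~\cite[\S6.3]{Nisoli2026} are well above the lower end. The ratio of the two ends is
unbounded, and singular values alone cannot fix the dimension to better than a factor of two: the
matrices $I_{2d}$ and $I_d\oplus(-I_d)$ have the same ones, and need frames of dimension $2d$ and $d$
at every radius below one. The second answer is exact but is for Hermitian matrices, where Fan and
Pall determined all the compressions~\cite{FanPall1957}. The third is exact but is for the radius
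zero. Li and Sze proved that a matrix $A$ has a zero compression of codimension $d$ if and only if no
$\Re(e^{i\theta}A)$ has more than $d$ positive eigenvalues~\cite[Thm.~3.1]{LiSze2008}. Their proof
goes through canonical forms under congruence, which do not preserve a disc of positive radius.

We show that at a positive radius the count of Li and Sze is no longer exact, and we find by how much
it can fail. It measures the numerical radius of the far block, and it falls short of the true
dimension by at most half of its \emph{least} value over $\theta$, rounded up. We also show that the
lower bound $s_{2d+1}$ on the norm is attained as soon as it reaches a threshold computed from
$A^*A+AA^*$.

Let $A$ be a bounded operator on a separable complex Hilbert space $\Hs$. A frame of dimension $k$ is
an isometry $Q:\C^k\to\Hs$. Its far block, written $G_{22}$ in~\cite{Nisoli2026}, is the compression
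$A_M$ of $A$ to $M=(\ran Q)^\perp$. The numerical radius is
$w(A)=\sup_{\norm x=1}\abs{\ip{Ax}x}$, so that $w(A)\le\norm A\le2w(A)$; both are $0$ on the zero
space. For $R\ge0$ let $\krad(R)$ be the least dimension of a frame with $w(A_M)\le R$, and
$\knorm(R)$ the least with $\norm{A_M}\le R$.

For a self-adjoint $H$ let $N_R(H)$ be the rank of its spectral projection for $(R,\infty)$.
Equivalently, it is the supremum of the dimensions of the subspaces on which
$\ip{Hx}x>R\norm x^2$ for $x\ne0$. At a given $R$ we put
\begin{equation}\label{eq:counts}
  \nu(\theta)=N_R\bigl(\Re(e^{i\theta}A)\bigr),\qquad
  \numin=\min_\theta\nu(\theta),\qquad \numax=\sup_\theta\nu(\theta),\qquad
  q=N_R\bigl((A^*A)^{1/2}\bigr).
\end{equation}
In finite dimension $q$ is the number of singular values above $R$.

\subsection{The bounds}\label{sec:intromain}

\begin{mainthm}
Let $A$ be a bounded operator on a separable complex Hilbert space, let $R\ge0$, and let $m\ge2$ be
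an integer.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\numax<\infty$ and $\norm A\cos(\pi/m)\le R$, which for $m=2$ is no restriction, then
\begin{equation}\label{eq:mainrad}
  \numax\;\le\;\krad(R)\;\le\;\numax+\Bigl\lceil\frac{\numin}{m}\Bigr\rceil .
\end{equation}
\item If $q<\infty$ and $w(A)\le R\cos\bigl(\pi/(m+2)\bigr)$, then
\begin{equation}\label{eq:mainnorm}
  \Bigl\lceil\frac q2\Bigr\rceil\;\le\;\knorm(R)\;\le\;q-\Bigl\lfloor\frac qm\Bigr\rfloor .
\end{equation}
\end{enumerate}
For every $m$, and every value of $\numin$ in \textup{(i)} or of $q$ in \textup{(ii)}, there are a
matrix and a radius that satisfy the hypothesis and attain the upper bound.
\end{mainthm}

To read this at a fixed dimension, put
\[
  w_d=\inf_{\codim M\le d}w(A_M),\qquad g_d=\inf_{\codim M\le d}\norm{A_M},\qquad
  \omega_d=\min\{R\ge0:\numax\le d\},
\]
and $s_{j+1}=\min\{R\ge0:q\le j\}$. For a matrix of size greater than $d$, the number $\omega_d$ is
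the positive part of $\max_\theta\lambda_{d+1}(\Re(e^{i\theta}A))$, with the eigenvalues in
decreasing order, and the $s_j$ are the singular values. We obtain, for every $A$ and $d$,
\begin{gather}
  w_{\lceil3d/2\rceil}\;\le\;\omega_d\;\le\;w_d\;\le\;g_d,\qquad
  g_{\lceil3d/2\rceil}\;\le\;2\,\omega_d,\label{eq:introstable}\\
  s_{2d+1}\;\le\;g_d\;\le\;\max\Bigl(s_{2d+1},\ \bigl\|\tfrac12(A^*A+AA^*)\bigr\|^{1/2}\Bigr).
  \label{eq:introexact}
\end{gather}
If $0$ is not an interior point of the numerical range, for instance if $A$ is accretive or
dissipative, then $w_d=\omega_d$ for every $d$. In general the index $\lceil3d/2\rceil$ cannot be
lowered by one, even if $\omega_d$ is multiplied by an arbitrary constant
(Proposition~\ref{prop:unstable}). For a matrix and $d=1$ we determine $w_1$ in all cases
(Theorem~\ref{thm:one}).

Part (i) is proved in Section~\ref{sec:rad} and part (ii) in Section~\ref{sec:norm}, both under
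weaker hypotheses. The examples are in Section~\ref{sec:reach}.

\subsection{The two steps}\label{sec:introsteps}

Both kinds of smallness follow from the positivity of a Hermitian form on $M\times M$. Each negative
square of such a form can be removed by two linear conditions on $M$, one for each factor. The first
step, Lemma~\ref{lem:fixed}, shows that $m$ negative squares removed together cost fewer than $2m$
conditions when the form is nonnegative along certain chains of vectors. It rests on Brouwer's theorem
in the set of density matrices of size $m$. Chains of $m-1$ vectors bring the cost down to $m+1$ and
give~\eqref{eq:mainrad}; chains of $m+1$ vectors bring it down to $m-1$ and give~\eqref{eq:mainnorm}.

For the norm the form is given. For the numerical radius it has to be built, and this is the second
step (Proposition~\ref{prop:factor}): after $\numax-\numin$ dimensions are removed, there is a
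suitable form with only $\numin$ negative squares.

\subsection{Origin and reach}\label{sec:origin}

The certificate of~\cite{Nisoli2026} is stated with a bound $\bar g\ge\norm{A_M}$, but a bound
$\bar g\ge w(A_M)$ is enough. Its proof uses $\bar g$ only to know that, for $\abs z>\bar g$, the
operator $A_M-zI$ has an inverse of norm at most $(\abs z-\bar g)^{-1}$
\cite[\S\S2.2--2.3]{Nisoli2026}. This follows from
$\abs{\ip{(A_M-zI)x}x}\ge(\abs z-w(A_M))\norm x^2$ and the same inequality for the adjoint. So
$\krad$ is the relevant dimension for the certificate in this stronger form, and $\knorm$ for the
certificate as stated.

Our results concern the far block only. The certificate also needs the couplings between the frame
and its complement to be small, and we do not bound those. Frames are complex even when $A$ is real.

\subsection{Related work}\label{sec:related}

The inequality $s_{2d+1}\le\norm{A_M}$ is an instance of the interlacing theorem of
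Thompson~\cite{Thompson1972}. His converse chooses the rows and the columns from two unrelated
orthonormal bases, and so does not produce a compression. Further inequalities for compressions to a
hyperplane are in~\cite[\S8.3]{Bourin2023}. Scalar compressions are the subject of the higher-rank
numerical range~\cite{CKZ2006}, whose convexity is due to Woerdeman~\cite{Woerdeman2008} and to Li and
Sze~\cite{LiSze2008}; compressions of normal matrices are studied in~\cite{HMP2012}. Applying the
theorem of Fan and Pall to $\Re A$ and then to $\Im A$ gives $w_{2d}\le\sqrt2\,\omega_d$ and
$g_{2d}\le2\omega_d$ for matrices. We know of no earlier bound of this kind with an index below $2d$.

Several of our tools are classical. The pairing of eigenvalues of opposite sign in
Lemma~\ref{lem:pencil} is of the kind used in~\cite{FanPall1957} and
in~\cite[Lemma~2.7]{LiSze2008}, the signs being the sign characteristic of~\cite{GLR1982}. For
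$\numax=0$, Proposition~\ref{prop:factor} is Ando's description of the operators of numerical radius
at most one~\cite{Ando1973}, and for $\numax=\numin$ it is a form of the factorisation of
self-adjoint matrix polynomials of constant signature~\cite{GLR1982}. The contraction $\Gamma$ in
Lemma~\ref{lem:fixed} is that of Douglas's lemma~\cite{Douglas1966}. The cosines are numerical radii
of Jordan blocks~\cite{HaagerupHarpe1992}, and the threshold in~\eqref{eq:introexact} lies between
$w(A)$ and $\sqrt2\,w(A)$ by Kittaneh's inequality~\cite{Kittaneh2005}. Finally, for a normal matrix
$\nu(\theta)$ counts the members of a family of circular arcs that contain $\theta$, and
\eqref{eq:mainrad} resembles the bounds on the number of colours needed for such a
family~\cite{Tucker1975,ValenciaPabon2003}; we do not use those.

What we add is the fixed-point lemma, the factorisation with a varying signature, and the sharp
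bounds that follow from them.

%=======================================================================
\section{The forms}\label{sec:forms}
%=======================================================================

We write $\Phi[\xi]$ for the value of a Hermitian form $\Phi$ at $\xi$, and $H[x]=\ip{Hx}x$. The
number of negative squares of a form is the number of negative eigenvalues of its matrix.

\subsection{The chains}\label{sec:chains}

Let $J_\ell$ be the nilpotent Jordan block of size $\ell$, and let
$T_\ell(A)=\Re(J_\ell\otimes A)$ act on $\Hs^\ell$, so that
\[
  T_\ell(A)[x_1,\dots,x_\ell]=\Re\sum_{j=2}^{\ell}\ip{Ax_j}{x_{j-1}} .
\]
Let $\tau_\ell(A)\ge0$ be the supremum of this form on the unit sphere. It is nondecreasing in
$\ell$, does not increase under compression, and is unchanged when $A$ is multiplied by
$e^{i\theta}$. The eigenvalues of $\Re J_\ell$ are $\cos(j\pi/(\ell+1))$ for $1\le j\le\ell$.

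\begin{lemma}\label{lem:tau}
For every $\ell\ge1$ we have $\tau_\ell(A)\le w(A)$ and
$\tau_\ell(A)\le\norm A\cos(\pi/(\ell+1))$. Moreover $\tau_3(A)=\frac12\norm{A^*A+AA^*}^{1/2}$.
\end{lemma}

\begin{proof}
With $f(\theta)=\sum_jx_je^{ij\theta}$, the sum $\sum_j\ip{Ax_j}{x_{j-1}}$ is the mean of
$e^{-i\theta}\ip{Af}f$ over the circle, and $\sum_j\norm{x_j}^2$ is the mean of $\norm f^2$. This
gives the first bound. The second follows from
$\abs{\ip{Ax_j}{x_{j-1}}}\le\norm A\norm{x_j}\norm{x_{j-1}}$ and the largest eigenvalue of
$\Re J_\ell$. For $\ell=3$ the form is $\Re\ip{(Ax_2,A^*x_2)}{(x_1,x_3)}$, whose supremum is half the
norm of the map $x\mapsto(Ax,A^*x)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $M$ be a closed subspace of codimension $k$. If $w(A_M)\le R$ then $\numax\le k$. If
$\tau_\ell(A_M)\le r$ then $N_r(T_\ell(A))\le\ell k$. In particular $q\le2k$ if $\norm{A_M}\le R$.
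\end{proposition}

\begin{proof}
A subspace of dimension greater than $k$ contains a nonzero vector of $M$, and a subspace of
$\Hs^\ell$ of dimension greater than $\ell k$ contains one of $M^\ell$. For the last claim take
$\ell=2$ and $r=R/2$, and note that $N_{R/2}(T_2(A))=q$.
\end{proof}

These are the lower bounds of the Main Theorem.

\subsection{Passing to the limit}\label{sec:limit}

\begin{lemma}\label{lem:limit}
Let $E_1\subseteq E_2\subseteq\cdots$ be finite-dimensional subspaces with dense union in $\Hs$, and
let $R_j\to R$. If each $E_j$ has a subspace $M_j$ of codimension at most $k$ in $E_j$ with
$w(A_{M_j})\le R_j$, then $\krad(R)\le k$. The same holds for the norm and $\knorm$.
\end{lemma}

\begin{proof}
Let $P_j$ be the orthogonal projection onto $E_j$, and $Q_j:\C^k\to\Hs$ a partial isometry with range
$E_j\ominus M_j$. Along a subsequence $Q_j$ converges weakly to some $Q$, and $M=\ker Q^*$ has
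codimension at most $k$. For $x\in M$ we have $Q_j^*x\to0$ in $\C^k$, so the vectors
$x_j=P_jx-Q_jQ_j^*x$ of $M_j$ converge to $x$ in norm. The inequalities
$\abs{\ip{Ax_j}{x_j}}\le R_j\norm{x_j}^2$, or
$\abs{\ip{Ax_j}{y_j}}\le R_j\norm{x_j}\norm{y_j}$ for the norm, pass to the limit.
\end{proof}

The numbers $\nu(\theta)$, $q$ and $\tau_\ell$ do not increase under compression, and the upper bounds
in \eqref{eq:mainrad} and \eqref{eq:mainnorm} are nondecreasing in $\numin$, $\numax$ and $q$. It is
therefore enough to prove those bounds in finite dimension.

\subsection{The fixed point}\label{sec:fixed}

For a vector space $V$ and a subspace $S\subseteq(\C^2)^m$, we write $S\otimes V$ for the subspace of
$(V^2)^m$ spanned by the vectors $\bigl((c_{j0}x,\,c_{j1}x)\bigr)_{j=1}^m$ with $c\in S$ and
$x\in V$.

\begin{lemma}\label{lem:fixed}
Let $V$ be finite-dimensional, let $1\le m\le N$, and let $\Phi$ be a Hermitian form on $V^2$ with at
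most $N$ negative squares. Suppose that for some subspace $S\subseteq(\C^2)^m$
\begin{equation}\label{eq:chain}
  \sum_{j=1}^m\Phi[\xi_j]\;\ge\;0\qquad\text{for all }(\xi_1,\dots,\xi_m)\in S\otimes V .
\end{equation}
Then $V$ has a subspace $M$ of codimension at most $2m-\dim S$ such that $\Phi$ has at most $N-m$
negative squares on $M^2$.
\end{lemma}

\begin{proof}
Write $\Phi[\xi]=\norm{F\xi}^2-\norm{G\xi}^2-\norm{G'\xi}^2$, with linear maps $F$, $G$, $G'$ from
$V^2$ to $\C^p$, $\C^m$ and $\C^{N-m}$. It suffices to find $M$ with $\norm{G\xi}\le\norm{F\xi}$ on
$M^2$. Since the Grassmannian is compact, it suffices to do so for $\kappa G$ in place of $G$, for
each $0<\kappa<1$. After this replacement \eqref{eq:chain} gives
$\sum_j\norm{G\xi_j}^2\le\kappa^2\sum_j\norm{F\xi_j}^2$ on $S\otimes V$. Hence there is a linear map
$\Gamma:\C^{p\times m}\to\C^{m\times m}$, of norm at most $\kappa$ for the Frobenius norms, with
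\begin{equation}\label{eq:Gamma}
  \Gamma\,[\,F\xi_1\ \cdots\ F\xi_m\,]=[\,G\xi_1\ \cdots\ G\xi_m\,]
  \qquad\text{for }(\xi_j)\in S\otimes V .
\end{equation}

Let $\mathcal D$ be the compact convex set of positive semidefinite $m\times m$ matrices of trace one.
For $\rho\in\mathcal D$ put $Z=\Gamma^*(\rho^{1/2})\in\C^{p\times m}$, so that
$\tr Z^*Z\le\kappa^2$. The map
\[
  \rho\;\longmapsto\;Z^*Z+\frac{1-\tr Z^*Z}{m}\,I
\]
is continuous from $\mathcal D$ to itself, and by Brouwer's theorem it has a fixed point $\rho$. There
$\rho-Z^*Z$ is positive definite. So $U=\rho^{1/2}$ is invertible, and
$K=(ZU^{-1})^*:\C^p\to\C^m$ is a contraction.

Let $u_j$ be the columns of $U$; those of $Z=\Gamma^*U$ are $K^*u_j$. Pairing \eqref{eq:Gamma} with
$U$ gives
\[
  \sum_j\ip{G\xi_j}{u_j}=\sum_j\ip{F\xi_j}{K^*u_j}=\sum_j\ip{KF\xi_j}{u_j}
  \qquad\text{for }(\xi_j)\in S\otimes V .
\]
Write $(G-KF)(x_0,x_1)=L_0x_0+L_1x_1$ with $L_0,L_1:V\to\C^m$. The last identity says that
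\[
  \sum_{j=1}^m\bigl(c_{j0}\ip{L_0x}{u_j}+c_{j1}\ip{L_1x}{u_j}\bigr)=0
  \qquad\text{for all }c\in S,\ x\in V .
\]
The $2m$ functionals $x\mapsto\ip{L_ix}{u_j}$ thus satisfy $\dim S$ independent linear relations, and
their common kernel $M$ has codimension at most $2m-\dim S$. The $u_j$ form a basis of $\C^m$, so
$L_0$ and $L_1$ vanish on $M$. Hence $G=KF$ on $M^2$, and $\norm{G\xi}\le\norm{F\xi}$ there.
\end{proof}

Condition \eqref{eq:chain} is inherited by $M$, so the lemma can be applied repeatedly.

%=======================================================================
\section{The numerical radius}\label{sec:rad}
%=======================================================================

\subsection{The pencil}\label{sec:pencil}

\begin{lemma}\label{lem:pencil}
Let $B$ and $C$ be Hermitian matrices of size $2n$, with $B$ invertible and $B[\cdot]=0$ on a subspace
$\mathcal N$ of dimension $n$. Let $1\le k\le n$, and suppose that $C+tB$ has at least $k$ positive
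eigenvalues for every real $t$. Then there is a subspace $\mathcal L$ of dimension $k$, with
$\mathcal L\cap\mathcal N=\{0\}$, on which $B[\cdot]=0$ and $C[\cdot]$ is positive definite.
\end{lemma}

\begin{proof}
The matrix $B$ has $n$ eigenvalues of each sign. The $k$-th largest eigenvalue of $C+tB$ is therefore
positive, continuous, and unbounded as $\abs t\to\infty$, so it has a positive minimum $\delta$.
Choose a Hermitian $C'$ with $C-\delta I\prec C'\prec C$ such that $\det(C'+tB)$ has $2n$ distinct
roots. This is possible because the discriminant is a polynomial in $C'$ which is not identically
zero, as one sees by taking $C'$ diagonal in an eigenbasis of $B$. Then $C'+tB$ still has at least $k$
positive eigenvalues for every real $t$.

For each root $\lambda$ take $v_\lambda\ne0$ with $(C'+\lambda B)v_\lambda=0$. These vectors form a
basis, and $v_\lambda$, $v_\mu$ are orthogonal for both $B$ and $C'$ unless $\mu=\bar\lambda$. Suppose
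there are $c$ pairs of nonreal roots. On the plane spanned by such a pair both forms have zero
diagonal, and $C'+tB$ has one positive and one negative square for every real $t$, as does $B$. For a
real root normalise $B[v_\lambda]=\pm1$, so that $(C'+tB)[v_\lambda]=\pm(t-\lambda)$. Each sign occurs
$n-c$ times. Let $\alpha_1<\dots<\alpha_{n-c}$ be the real roots with the sign $+$, and
$\beta_1<\dots<\beta_{n-c}$ those with the sign $-$.

When the real number $t$ is not a root, the number of positive eigenvalues of $C'+tB$ is
\[
  n+\#\{i:\alpha_i<t\}-\#\{i:\beta_i<t\}\;\ge\;k .
\]
Put $e=n-k$. Taking $t$ just above $\beta_{i+e}$ shows that $\alpha_i<\beta_{i+e}$ for
$1\le i\le n-c-e$. Consider the vectors
\[
  v_\lambda\quad(\Im\lambda>0),\qquad\qquad v_{\alpha_i}+v_{\beta_{i+e}}\quad(1\le i\le n-c-e).
\]
There are at least $k$ of them. They are independent, and pairwise orthogonal for $B$ and for $C'$. On
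each of them $B$ takes the value $0$, and $C'$ the value $0$ or $\beta_{i+e}-\alpha_i>0$. Any $k$ of
them span a subspace $\mathcal L_0$ on which $B[\cdot]=0$ and $C[\cdot]$ is positive definite.

It remains to move $\mathcal L_0$ off $\mathcal N$. Take coordinates $(y_+,y_-)\in\C^n\times\C^n$ in
which $B=\norm{y_+}^2-\norm{y_-}^2$. Then $\mathcal N$ is the graph of a unitary $U_0$, and
$\mathcal L_0$ is the graph of an isometry $U_1$ defined on a subspace of $\C^n$. On the graph of
$e^{i\phi}U_1$ we still have $B[\cdot]=0$, and $C$ stays positive definite for small $\phi$. This
graph meets $\mathcal N$ nontrivially only if $U_0^*U_1y=e^{-i\phi}y$ for some $y\ne0$, which happens
for at most $k$ values of $e^{i\phi}$. Take for $\mathcal L$ the graph at any other small $\phi$.
\end{proof}

\subsection{The factorisation}\label{sec:factor}

\begin{proposition}\label{prop:factor}
Let $A$ be an $n\times n$ matrix. Suppose that $RI-\Re(e^{i\theta}A)$ has at least $n-b$ positive
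eigenvalues for every $\theta$, and that $RI-\Re A$ is invertible with exactly $a$ negative
eigenvalues. Then there are a subspace $V\subseteq\C^n$ of codimension $b-a$ and Hermitian forms
$P_0$, $P_1$ on $V$ with $P_0[x]+P_1[x]=R\norm x^2$, such that
\begin{equation}\label{eq:Phi}
  \Phi[x_0,x_1]=P_0[x_0]+P_1[x_1]-\Re\ip{Ax_1}{x_0}
\end{equation}
has at most $a$ negative squares on $V^2$.
\end{proposition}

\begin{proof}
We have $a\le b$, and we may assume $k=n-b+a\ge1$. For real $t$ put $z(t)=(t+i)/(t-i)$ and
\[
  W(t)=(1+t^2)\bigl(RI-\Re(z(t)A)\bigr)=W_0+tW_1+t^2W_2,
\]
where $W_0=RI+\Re A$, $W_1=2\Im A$ and $W_2=RI-\Re A$. On $\C^n\times\C^n$ define
\[
  B[x,y]=W_1[x]+2\Re\ip{W_2x}y,\qquad C[x,y]=W_0[x]-W_2[y].
\]
Expanding the last term below gives
\begin{equation}\label{eq:linearise}
  (C+tB)[x,y]=W(t)[x]-W_2[tx-y].
\end{equation}
So $C+tB$ is congruent to $W(t)\oplus(-W_2)$, and has at least $k$ positive eigenvalues. Since $W_2$
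is invertible, so is $B$, and $B$ vanishes on $\mathcal N=\{0\}\times\C^n$. The subspace $\mathcal L$
of Lemma~\ref{lem:pencil} is therefore the graph of a linear map $Y:V\to\C^n$, with $\dim V=k$.

On $V^2$ consider
\[
  \Psi[x_0,x_1]=W_2[x_1-Yx_0]+C[x_0,Yx_0].
\]
The second term is nonnegative, so $\Psi$ has at most $a$ negative squares. Since $B[x,Yx]=0$,
\eqref{eq:linearise} gives $\Psi[x,tx]=W(t)[x]$ for $x\in V$. Define $\Phi$ by the invertible change
of variables $\Phi[x_1-ix_0,\,x_1+ix_0]=\Psi[x_0,x_1]$. It has at most $a$ negative squares, and
\[
  \Phi[x,zx]=R\norm x^2-\Re\bigl(z\ip{Ax}x\bigr)
\]
for $z=z(t)$, hence by continuity for all $\abs z=1$. Comparing Fourier coefficients in $z$, and
polarising the cross term, shows that $\Phi$ has the form \eqref{eq:Phi} with
$P_0[x]+P_1[x]=R\norm x^2$.
\end{proof}

\subsection{The bound}\label{sec:radbound}

\begin{theorem}\label{thm:rad}
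Let $R\ge0$ and $m\ge2$. If $\numax<\infty$ and $\tau_{m-1}(A)\le R$, then
$\krad(R)\le\numax+\lceil\numin/m\rceil$.
\end{theorem}

By Lemma~\ref{lem:tau} this contains part (i) of the Main Theorem.

\begin{proof}
By Section~\ref{sec:limit} we may take $\Hs=\C^n$. Put $a=\numin$ and $b=\numax$, and multiply $A$ by
a unimodular constant so that $\nu(0)=a$. For all small $\varepsilon>0$ the hypotheses of
Proposition~\ref{prop:factor} hold at the radius $R'=R+\varepsilon$. Let $V$ and $\Phi$ be as given
there.

For $1\le r\le m$ consider the subspace of $(\C^2)^r$
\[
  S_r=\bigl\{\bigl((c_0,c_1),(c_1,c_2),\dots,(c_{r-1},c_r)\bigr):c_0=c_r=0\bigr\},
  \qquad\dim S_r=r-1 .
\]
For $x_1,\dots,x_{r-1}\in V$ and $x_0=x_r=0$, \eqref{eq:Phi} gives
\[
  \sum_{j=1}^r\Phi[x_{j-1},x_j]
  =R'\sum_{j=1}^{r-1}\norm{x_j}^2-\Re\sum_{j=2}^{r-1}\ip{Ax_j}{x_{j-1}}\;\ge\;0,
\]
because $\tau_{m-1}(A)\le R'$. So \eqref{eq:chain} holds for $S_r$, and Lemma~\ref{lem:fixed} removes
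$r$ negative squares at the cost of at most $r+1$ dimensions.

Split $a$ into $\lceil a/m\rceil$ positive parts, each at most $m$, and apply the lemma once for each
part. We reach a subspace $M$ of codimension at most $a+\lceil a/m\rceil$ in $V$, hence at most
$b+\lceil a/m\rceil$ in $\C^n$, with $\Phi\ge0$ on $M^2$. Evaluating $\Phi$ at $(x,zx)$ for
$\abs z=1$ gives $w(A_M)\le R+\varepsilon$. Let $\varepsilon\to0$ and use Lemma~\ref{lem:limit}.
\end{proof}

\begin{corollary}\label{cor:minmax}
The inequalities \eqref{eq:introstable} hold for every $A$ and every $d\ge0$. If $0$ is not an
interior point of the numerical range of $A$, then for every $d$
\[
  w_d=\omega_d,\qquad\omega_d\le g_d\le2\,\omega_d .
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:lower} gives $\omega_d\le w_d$. At $R=\omega_d$ we have
$\numin\le\numax\le d$, so Theorem~\ref{thm:rad} with $m=2$ gives $\krad(R)\le\lceil3d/2\rceil$. For
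the norm use $\norm{A_M}\le2w(A_M)$. The numerical range is convex, so if $0$ is not interior to it
then $\Re(e^{i\theta}A)\preceq0$ for some $\theta$. In that case $\numin=0$ and $\krad(R)\le d$.
\end{proof}

\begin{remark}\label{rem:volterra}
Let $Af(x)=\int_0^xf$ be the Volterra operator on $L^2(0,1)$. Its real part is a nonnegative operator
of rank one, so the corollary applies. For $0<\theta<\pi$, direct integration shows that the
orthonormal basis $e^{2i(\theta+\pi j)x}$, $j\in\Z$, diagonalises $\Re(e^{i\theta}A)$, with
eigenvalues $\sin\theta/(2\theta+2\pi j)$. Complex conjugation gives the same eigenvalues at
$-\theta$. Hence for $d\ge1$
\[
  w_d=\max_{0<\theta<\pi}\frac{\sin\theta}{2(\theta+\pi d)}=\frac1{2\sqrt{1+x_d^2}},
\]
where $x_d$ is the root of $\tan x=x$ in $(\pi d,\pi d+\pi/2)$. This is asymptotically half of the
bound $s_{d+1}=2/((2d+1)\pi)$ given by a frame of $d$ right singular vectors.
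\end{remark}

\subsection{One vector}\label{sec:one}

Let $A$ be a matrix and put $\lambda_*=\min_\theta\lambda_1(\Re(e^{i\theta}A))$. At the radius
$\max(\omega_1,\lambda_*)$ we have $\numin=0$ and $\numax\le1$, so Theorem~\ref{thm:rad} gives
$\omega_1\le w_1\le\max(\omega_1,\lambda_*)$. The radii in between are decided by one integral, and
this determines $w_1$.

\begin{theorem}\label{thm:one}
Let $A$ be an $n\times n$ matrix and $\omega_1<R<\lambda_*$. Then $w_1\le R$ if and only if
\[
  H_0=\frac1{2\pi}\int_0^{2\pi}\bigl(RI-\Re(e^{i\theta}A)\bigr)^{-1}d\theta
\]
is not positive definite.
\end{theorem}

\begin{proof}
Each $D(\theta)=RI-\Re(e^{i\theta}A)$ is invertible with exactly one negative eigenvalue. For $v\ne0$,
such a matrix $D$ is nonnegative on $v^\perp$ if and only if $D^{-1}[v]\le0$. Indeed $v^\perp$ is the
$D$-orthogonal complement of $y=D^{-1}v$, and $D[y]=D^{-1}[v]$. This settles the case $D[y]\ne0$. If
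$D[y]=0$, a negative vector in $v^\perp$ would span with $y$ a plane on which $D\le0$, which is
impossible. So $w_1\le R$ if and only if some $v\ne0$ has $D(\theta)^{-1}[v]\le0$ for all $\theta$;
the infimum $w_1$ is attained, by compactness. Such a $v$ has $H_0[v]\le0$.

For the converse write $D(\theta)^{-1}=\sum_jH_je^{ij\theta}$, so that $H_{-j}=H_j^*$. The operator
\[
  (\mathcal Tx)_j=Rx_j-\tfrac12Ax_{j-1}-\tfrac12A^*x_{j+1}
\]
is invertible on $\ell^2(\Z;\C^n)$, and the solution of $(\mathcal Tx)_j=\delta_{j0}v$ is
$x_j=H_jv$. Suppose $x_0=0$ and $(\mathcal Tx)_j=0$ for $j\ge1$, and let $x^+$ be the part of $x$ on
$j\ge1$. Then $\mathcal Tx^+$ is supported at $0$, so
\begin{equation}\label{eq:half}
  x^+=(H_jv^+)_{j\in\Z}\qquad\text{for some }v^+\text{ with }H_jv^+=0\text{ for }j\le0 .
\end{equation}
The symmetric statement holds on $j\le-1$.

If $H_0v=0$ with $v\ne0$, both statements apply to $x=(H_jv)$, and one of its two halves is nonzero.
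The corresponding vector $v^\pm$ is nonzero, and $\ip{H_jv^\pm}{v^\pm}=0$ for all $j$ since
$H_{-j}=H_j^*$. Thus $D(\theta)^{-1}[v^\pm]=0$ for all $\theta$, as required.

If $H_0$ is invertible, put $X=H_0^{-1}H_1$ and apply \eqref{eq:half} to $x_j=H_{j+1}v-H_jXv$, for an
arbitrary $v$. Then $H_0v^+=0$, so $x^+=0$. Hence $H_j=H_0X^j$ for $j\ge0$, and since $H_j\to0$ the
eigenvalues of $X$ lie in the open unit disc. Take a complete flag
$\{0\}=F_0\subset\dots\subset F_n$ invariant under $X$, and the least $\ell$ such that $H_0$ is not
positive definite on $F_\ell$. Choose $v\in F_\ell\setminus F_{\ell-1}$ that is $H_0$-orthogonal to
$F_{\ell-1}$; then $H_0[v]\le0$. For an eigenvalue $\zeta$ of $X$ we have
$X^jv\in\zeta^jv+F_{\ell-1}$, so $\ip{H_jv}v=\zeta^jH_0[v]$ for $j\ge0$. Summing the Fourier series,
\[
  D(\theta)^{-1}[v]=H_0[v]\,\frac{1-\abs\zeta^2}{\abs{1-\zeta e^{i\theta}}^2}\;\le\;0 .\qedhere
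\]
\end{proof}

%=======================================================================
\section{The norm}\label{sec:norm}
%=======================================================================

\begin{theorem}\label{thm:norm}
Let $R\ge0$ and $m\ge2$. If $q<\infty$ and $\tau_{m+1}(A)\le R\cos(\pi/(m+2))$, then
$\knorm(R)\le q-\lfloor q/m\rfloor$.
\end{theorem}

By Lemma~\ref{lem:tau} this contains part (ii) of the Main Theorem.

\begin{proof}
Take $\Hs=\C^n$, and on $\Hs^2$ put
\[
  \Phi[x_0,x_1]=R\norm{x_0}^2+R\norm{x_1}^2-2\Re\ip{Ax_1}{x_0}.
\]
For every subspace $M$, the eigenvalues of $\Phi$ on $M^2$ are $R\pm s_j(A_M)$. Its negative squares
on $M^2$ therefore count the singular values of $A_M$ above $R$.

Let $\phi=\pi/(m+2)$ and $\sigma_j=\sin j\phi$, and put $p_j=(\sigma_{j+1}/\sigma_j)^{1/2}>0$ for
$1\le j\le m$. Consider
\[
  S=\bigl\{\bigl((p_jc_{j-1},\ c_j/p_j)\bigr)_{j=1}^m:\ c_0,\dots,c_m\in\C\bigr\},\qquad\dim S=m+1 .
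\]
In the sum $\sum_{j=1}^m\Phi[p_jx_{j-1},x_j/p_j]$ the coefficient of $\norm{x_j}^2$ is
$R(\sigma_{j+2}+\sigma_j)/\sigma_{j+1}=2R\cos\phi$. This holds also for $j=0$ and $j=m$, because
$\sigma_0=\sigma_{m+2}=0$. The sum is thus
\[
  2R\cos\phi\sum_{j=0}^m\norm{x_j}^2-2\Re\sum_{j=1}^m\ip{Ax_j}{x_{j-1}},
\]
which is nonnegative by hypothesis. So \eqref{eq:chain} holds, and Lemma~\ref{lem:fixed} removes $m$
negative squares at the cost of at most $m-1$ dimensions.

Write $q=m\ell+r$ with $0\le r<m$, and apply the lemma $\ell$ times. We reach a subspace $M$ of
codimension at most $(m-1)\ell$ such that $A_M$ has at most $r$ singular values above $R$. Removing
the corresponding right singular vectors of $A_M$ brings the norm down to $R$. The total is at most
$(m-1)\ell+r=q-\ell$.
\end{proof}

\begin{corollary}\label{cor:exact}
The inequalities \eqref{eq:introexact} hold for every $A$ and every $d\ge0$. In particular
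$g_d=s_{2d+1}$ whenever $2s_{2d+1}^2\ge\norm{A^*A+AA^*}$.
\end{corollary}

\begin{proof}
The lower bound is in Proposition~\ref{prop:lower}. Let $R$ be the right-hand side of
\eqref{eq:introexact}. Then $q\le2d$, and $\tau_3(A)\le R\cos(\pi/4)$ by Lemma~\ref{lem:tau}.
Theorem~\ref{thm:norm} with $m=2$ gives $\knorm(R)\le\lceil q/2\rceil\le d$.
\end{proof}

\begin{remark}\label{rem:ginibre}
The threshold in the corollary is at least $s_1/\sqrt2$, so the equality concerns operators whose
leading singular values decay slowly. For example, let $A$ be $n\times n$ with independent centred
complex Gaussian entries of variance $1/n$. Then $A=(X+iY)/\sqrt2$ with independent GUE matrices $X$
and $Y$, and $A^*A+AA^*=X^2+Y^2$. Almost surely, the norm of every polynomial in $X$, $Y$ converges to
that of the same polynomial in two free semicircular elements~\cite{HaagerupThorbjornsen2005}. The sum
of their squares is free Poisson of rate two~\cite{NicaSpeicher2006}, of norm $(1+\sqrt2)^2$. So the
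threshold tends to $1+1/\sqrt2$. The limiting density $\pi^{-1}\sqrt{4-s^2}$ of the singular values
has mass greater than $0.065$ above that point. Hence almost surely, for all large $n$, we have
$g_d=s_{2d+1}$ for every $d\le0.03\,n$.
\end{remark}

%=======================================================================
\section{How far the bounds reach}\label{sec:reach}
%=======================================================================

We write $B^{\oplus a}$ for the direct sum of $a$ copies of $B$. For $\ell\le n$, the matrix
$J_\ell\otimes J_n$ moves basis vectors along the diagonals of an $\ell\times n$ grid. It is therefore
a direct sum of Jordan blocks, of which $n-\ell+1$ have size $\ell$. The next proposition completes
the proof of the Main Theorem; when $\numin$ or $q$ is zero one can take $A=0$.

\begin{proposition}\label{prop:sharp}
Let $m\ge2$ and $a,q\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
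\item For $A=J_{2m}^{\oplus a}$ and $R=\cos(2\pi/(2m+1))$ the hypothesis of part \textup{(i)} of the
Main Theorem holds, $\numin=\numax=a$, and $\krad(R)=a+\lceil a/m\rceil$.
\item For $A=J_2^{\oplus q}$ and
$\bigl(2\cos\frac\pi{m+2}\bigr)^{-1}\le R<\bigl(2\cos\frac\pi{m+1}\bigr)^{-1}$ the hypothesis of part
\textup{(ii)} holds, there are $q$ singular values above $R$, and
$\knorm(R)=q-\lfloor q/m\rfloor$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\norm A=1$ and $\cos(\pi/m)\le R$. The matrix $e^{i\theta}J_{2m}$ is unitarily similar
to $J_{2m}$, and $R$ is the second eigenvalue of $\Re J_{2m}$, so $\nu(\theta)=a$ for every $\theta$.
The matrix $J_m\otimes A$ contains $(m+1)a$ Jordan blocks of size $m$. Each contributes to $T_m(A)$
the eigenvalue $\cos(\pi/(m+1))>R$. If $w(A_M)\le R$ then $\tau_m(A_M)\le R$, and
Proposition~\ref{prop:lower} gives $m\codim M\ge(m+1)a$.

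(ii) We have $w(A)=1/2$ and $R<1$, which gives the first two claims. The matrix $J_m\otimes A$
contains $(m-1)q$ Jordan blocks of size two, and each contributes to $T_m(A)$ the eigenvalue $1/2$.
If $\norm{A_M}\le R$ then $\tau_m(A_M)\le R\cos(\pi/(m+1))<1/2$, and Proposition~\ref{prop:lower}
gives $m\codim M\ge(m-1)q$.
\end{proof}

\begin{remark}\label{rem:unitary}
Normality does not improve \eqref{eq:mainrad}. Let $A$ be the cyclic shift of size $n=(m+1)a+m$, and
let $R=\cos\beta$ with $\beta$ slightly larger than $\pi/(m+1)$. Then $\cos(\pi/m)\le R$ and
$a<n\beta/\pi<a+1$. An open arc of length $2\beta$ contains $a$ or $a+1$ of the eigenvalues, so
$\numin=a$ and $\numax=a+1$. Since $T_m(A)$ is unitarily similar to $n$ copies of $\Re J_m$,
Proposition~\ref{prop:lower} gives $\krad(R)\ge n/m$. Hence $\krad(R)=a+1+\lceil a/m\rceil$.
\end{remark}

The factor $3/2$ in \eqref{eq:introstable} cannot be traded for a loss in the radius. Nor can it be
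improved by any other use of the eigenvalues of the matrices $\Re(e^{i\theta}A)$.

\begin{proposition}\label{prop:unstable}
For every $d\ge1$ and $L\ge1$ there are matrices $A$ and $A'$ of size $4d$ such that
$\Re(e^{i\theta}A)$ and $\Re(e^{i\theta}A')$ have the same eigenvalues for every $\theta$, and
\[
  \omega_d(A)\le1,\qquad g_d(A')\le2,\qquad w_k(A)\ge L\quad\text{for all }k<\lceil3d/2\rceil .
\]
\end{proposition}

\begin{proof}
Let $B$ be the $4\times4$ matrix with superdiagonal $(2L,2L^2,2L)$ and zeros elsewhere. The matrix
$e^{i\theta}B$ is unitarily similar to $B$, and $\Re B$ has the characteristic polynomial
$\mu^4-(L^4+2L^2)\mu^2+L^4$. Its eigenvalues are $\pm\mu_1$ and $\pm\mu_2$, with $\mu_1\ge L^2$ and
$\mu_1\mu_2=L^2$, so that $0<\mu_2\le1$. Put $A=B^{\oplus d}$ and
$A'=(2\mu_1J_2\oplus2\mu_2J_2)^{\oplus d}$. The eigenvalues agree as claimed, and
$\omega_d(A)=\mu_2$. Also $g_d(A')\le s_{d+1}(A')=2\mu_2$. Finally $s_{3d}(A)=2L$, so for $2k<3d$
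Proposition~\ref{prop:lower} gives $w_k(A)\ge g_k(A)/2\ge L$.
\end{proof}

Thus, although $\omega_d=0$ implies $g_d=0$ for matrices by the theorem of Li and Sze, no inequality
$g_d\le C\omega_d$ holds, already for $d=1$ in dimension four. The constant $2$ in
\eqref{eq:introstable} is also the best possible, whatever the index. For $A=J_2^{\oplus N}$ with
$N>\max(d,2k)$ we have $\omega_d=1/2$ and $g_k=1$.

%=======================================================================
\section{Discussion}\label{sec:discussion}
%=======================================================================

For the numerical radius, the counts $\nu(\theta)$ determine the least frame exactly when $\numin=0$.
Otherwise they determine it to within $\lceil\numin/2\rceil$ dimensions, and this is the best they can
do in general. For a matrix they change only where $\det(RI-\Re(e^{i\theta}A))$ vanishes, unless it
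vanishes identically, so they are read from one quadratic eigenvalue problem. They also give a
necessary condition on any frame for the certificate of~\cite{Nisoli2026}, to be set beside the one
from singular values in~\cite[\S6.1]{Nisoli2026}.

For the norm the answer is exact in the range of Corollary~\ref{cor:exact}. Outside that range
Corollary~\ref{cor:minmax} determines it up to a factor $2$ in the radius and $3/2$ in the dimension,
with no loss in the dimension for accretive operators. We do not have a formula for $g_d$ in general.

In finite dimension the frames come from one Hermitian pencil of size $2n$ and from fixed points in
sets of real dimension at most $m^2-1$, followed by limits. For $m=2$ these sets have dimension at
most three, whatever the size of the matrix. We have not analysed this construction as an algorithm
or in floating point. Enlarging a frame never increases the norm or the numerical radius of its far
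block, so eigendirections and singular vectors can be added to ours to reduce the couplings. How many
are needed for the whole certificate to hold is a question we leave open.

%=======================================================================
\end{document}
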